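# A short proof of some bounds for the Hadamard product and the Fan product of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Leng stated an upper bound for the spectral radius $\rho(A\circ B)$ of the Hadamard product of two nonnegative matrices of order $n\ge2$. We prove it in full with one explicit test vector. The proof uses neither the Perron–Frobenius theorem nor Brauer's theorem, treats reducible and irreducible matrices alike, and avoids an invalid step in the original argument. Their lower bound for the minimum eigenvalue $\tau(A\star B)$ of the Fan product of two nonsingular $M$-matrices follows by a shift. We also show that their bound for $\tau(A\circ B^{-1})$ is false as printed, prove a corrected form, and rederive their bound for several Fan factors.

*Key words:* Hadamard product; Fan product; nonnegative matrix; $M$-matrix; spectral radius; minimum eigenvalue

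## 1. Introduction

All matrices below are real and of order $n\ge2$, and indices run over $N=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise. We write $\rho(M)$ for the spectral radius of $M$.

A $Z$-matrix is a matrix whose off-diagonal entries are nonpositive. For a $Z$-matrix $M$, take $\gamma$ with $\gamma I-M\ge0$ and put

$$\tau(M)=\gamma-\rho(\gamma I-M).\tag{1.1}$$

This is the usual minimum eigenvalue of $M$, that is, its smallest real eigenvalue, and it does not depend on $\gamma$. The $Z$-matrices with $\tau(M)>0$ are the nonsingular $M$-matrices. They form the set $\mathcal M_n$, and their inverses are nonnegative (see [9, Section 2.5]).

For $A=(a_{ij})$ and $B=(b_{ij})$, the Hadamard product is $A\circ B=(a_{ij}b_{ij})$. The Fan product $A\star B$ has the entries $a_{ii}b_{ii}$ on the diagonal and $-a_{ij}b_{ij}$ elsewhere. We set

$$s_i=\max_{j\ne i}|a_{ij}|,\qquad t_i=\max_{j\ne i}|b_{ij}|,\qquad i\in N.$$

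Our main purpose is a short, self-contained proof of Theorem 2.1 of Guo, Li and Leng [8], which bounds $\rho(A\circ B)$ for nonnegative $A$ and $B$. It is given in Section 2. Sections 3–5 apply the same method to the other three theorems of [8], one of which has to be corrected. All statements about [8] refer to the arXiv text of March 2014.

## 2. The upper bound for the Hadamard product of two nonnegative matrices

Let $A,B\ge0$. The classical estimate is $\rho(A\circ B)\le\rho(A)\rho(B)$ [9, p. 358]. Fang [7] sharpened it to

$$\rho(A\circ B)\le\max_i\big\{a_{ii}b_{ii}+(\rho(A)-a_{ii})(\rho(B)-b_{ii})\big\},\tag{2.1}$$

and Liu and Chen [12] refined (2.1) by working with pairs of indices. Further bounds were given by Cheng [6]. The main result of Guo, Li and Leng [8, Theorem 2.1] is

$$\rho(A\circ B)\le\max_{i\ne j}\frac12\Big\{a_{ii}b_{ii}+a_{jj}b_{jj}+\big[(a_{ii}b_{ii}-a_{jj}b_{jj})^2+4t_is_j(\rho(A)-a_{ii})(\rho(B)-b_{jj})\big]^{1/2}\Big\}.\tag{2.2}$$

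We need one lemma, the elementary Collatz–Wielandt description of the spectral radius. We include its proof.

**Lemma 2.1.** *Let $M=(m_{ij})\ge0$ and $\lambda\in\mathbb R$.*

(a) *If $Mw\le\lambda w$ for some $w>0$, then $\rho(M)\le\lambda$.*

(b) *If $\lambda>\rho(M)$, then $Mu\le\lambda u$ for some $u>0$. Consequently $\rho(M)\ge m_{ii}$ for all $i$.*

**Proof.** (a) Let $Mz=\mu z$ with $0\ne z\in\mathbb C^n$. Scale $z$ so that $|z_j|\le w_j$ for all $j$, with equality at some index $i$. Then $|\mu|w_i=|(Mz)_i|\le(Mw)_i\le\lambda w_i$.

(b) Let $e=(1,\dots,1)^T$. The series $u=\sum_{k\ge0}(M/\lambda)^ke$ converges because $\rho(M/\lambda)<1$. Its sum satisfies $u\ge e$ and $Mu=\lambda(u-e)\le\lambda u$. Row $i$ gives $m_{ii}\le\lambda$, and this holds for every $\lambda>\rho(M)$. $\square$

We now prove (2.2), which is the case $C=A\circ B$ of the next theorem. Leaving the diagonal of $C$ free costs nothing and will give the Fan product as well.

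**Theorem 2.1.** *Let $A,B,C$ be nonnegative matrices with $c_{ij}=a_{ij}b_{ij}$ for $i\ne j$, and write $c_i=c_{ii}$. Then*

$$\rho(C)\le\max_{i\ne j}\frac12\Big\{c_i+c_j+\big[(c_i-c_j)^2+4t_is_j(\rho(A)-a_{ii})(\rho(B)-b_{jj})\big]^{1/2}\Big\}.\tag{2.3}$$

**Proof.** Let $\lambda$ be any number greater than the right side. It suffices to show that $\rho(C)\le\lambda$. The $(i,j)$ term in (2.3) is at least $\max\{c_i,c_j\}$ and is the larger root of
$$(z-c_i)(z-c_j)=t_is_j(\rho(A)-a_{ii})(\rho(B)-b_{jj}).$$
Hence $\lambda>c_i$ for all $i$, and the numbers

$$p_i=\frac{(t_i+\varepsilon)(\rho(A)+\varepsilon-a_{ii})}{\lambda-c_i},\qquad q_j=\frac{(s_j+\varepsilon)(\rho(B)+\varepsilon-b_{jj})}{\lambda-c_j}$$

satisfy $p_iq_j<1$ for all $i\ne j$ when $\varepsilon=0$. Fix $\varepsilon>0$ so small that this remains true. Now all $p_i$ and $q_j$ are positive.

Exchanging $A$ and $B$ exchanges $p$ and $q$ and leaves (2.3) unchanged. So we may assume that the largest of these $2n$ numbers is some $q_m$. Of any two distinct indices $i,j$, one, say $i$, differs from $m$. Therefore

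$$p_ip_j\le p_iq_m<1.\tag{2.4}$$

By Lemma 2.1(b), choose $u>0$ with $Au\le(\rho(A)+\varepsilon)u$, and put $w_i=\sqrt{p_i}\,u_i$. For $j\ne i$ we have $b_{ij}\le t_i$ and, by (2.4), $\sqrt{p_j}<1/\sqrt{p_i}$. Thus

$$\sum_{j\ne i}c_{ij}w_j\le\frac{t_i}{\sqrt{p_i}}\sum_{j\ne i}a_{ij}u_j\le\frac{t_i(\rho(A)+\varepsilon-a_{ii})}{\sqrt{p_i}}\,u_i\le(\lambda-c_i)w_i.\tag{2.5}$$

This says $Cw\le\lambda w$, and Lemma 2.1(a) gives $\rho(C)\le\lambda$. $\square$

**Remark 2.1.** The argument in [8] is the only earlier one for (2.2) that we know. For irreducible $A\circ B$ it combines the Perron–Frobenius theorem, an identity for diagonal scalings, and Brauer's theorem on the ovals of Cassini [3]. It reaches the reducible case by perturbing the matrices and using continuity of the spectral radius. None of these tools occurs above.

That argument also has a gap. In its display (2.7), a scaling built from a Perron vector of $A$ is applied to a row of $B$ as if it came from a Perron vector of $B$. Example 2.1 shows that the resulting inequality can fail. Step (2.4) removes the difficulty: after a possible exchange of $A$ and $B$, only one of the two matrices needs to be scaled.

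**Remark 2.2.** Several ingredients of our proof are borrowed. Bounding one factor by its row maximum comes from [8]; row maxima are also used by Cheng [5]. It is classical that Brauer's condition can be turned into diagonal dominance by a scaling (see [11]). Square-root weights are a familiar way to prove the bound $\rho\le\max_{i\sim j}\sqrt{d_id_j}$ for a graph with degrees $d_i$ (for this bound, see [2]). Our contribution is the reduction (2.4) and its combination with these devices into a direct proof.

The proof also gives a bound involving only one of the two spectral radii. Put

$$\Phi_A=\max_{i\ne j}\frac12\Big\{c_i+c_j+\big[(c_i-c_j)^2+4t_it_j(\rho(A)-a_{ii})(\rho(A)-a_{jj})\big]^{1/2}\Big\},$$

and define $\Phi_B$ by exchanging $A$ with $B$ and $t$ with $s$. These are the bounds that Brauer's theorem gives under the two Perron scalings, and we do not claim them as new.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, $\rho(C)\le\min\{\Phi_A,\Phi_B\}$, and this minimum is at most the right side of (2.3).*

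**Proof.** The inequality $\lambda>\Phi_A$ holds exactly when $\lambda>\max_ic_i$ and $p_ip_j<1$ for all $i\ne j$ at $\varepsilon=0$. In that case $p_ip_j<1$ also for small $\varepsilon>0$, and (2.5) gives $\rho(C)\le\lambda$. Hence $\rho(C)\le\Phi_A$, and by symmetry $\rho(C)\le\Phi_B$.

If $\lambda$ exceeds the right side of (2.3), then (2.4) holds after a possible exchange of $A$ and $B$. Since the $p_i$ are nonnegative and increase with $\varepsilon\ge0$, we have $p_ip_j<1$ at $\varepsilon=0$ too. So $\lambda>\min\{\Phi_A,\Phi_B\}$. $\square$

**Example 2.1.** Let

$$A=\begin{pmatrix}0&1\\4&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $A\circ B=A$, $\rho(A)=2$, $\rho(B)=1$, $(s_1,s_2)=(1,4)$ and $(t_1,t_2)=(1,1)$. After any diagonal similarity, the two off-diagonal entries of $A\circ B$ have product $4$. For $(i,j)=(2,1)$, display (2.7) of [8] would bound this product by $t_2s_1\rho(A)\rho(B)=2$, which is false. The bound (2.2) itself equals $2\sqrt2$, while $\Phi_A=2$ is exact.

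## 3. The lower bound for the Fan product of two $M$-matrices

For $A,B\in\mathcal M_n$, the classical inequality $\tau(A\star B)\ge\tau(A)\tau(B)$ [9, p. 359] was improved by Fang [7] and by Liu and Chen [12]; see also Cheng [5,6]. The following is Theorem 3.1 of [8]. The proof given there has the gap described in Remark 2.1.

**Theorem 3.1.** *If $A,B\in\mathcal M_n$, then*

$$\tau(A\star B)\ge\min_{i\ne j}\frac12\Big\{a_{ii}b_{ii}+a_{jj}b_{jj}-\big[(a_{ii}b_{ii}-a_{jj}b_{jj})^2+4t_is_j(a_{ii}-\tau(A))(b_{jj}-\tau(B))\big]^{1/2}\Big\}.\tag{3.1}$$

**Proof.** For large $\gamma$, the matrices $A'=\gamma I-A$, $B'=\gamma I-B$ and $C=\gamma I-A\star B$ are nonnegative, and $c_{ij}=a'_{ij}b'_{ij}$ for $i\ne j$. The off-diagonal row maxima of $A'$ and $B'$ are $s_i$ and $t_i$. By (1.1),

$$\rho(A')-a'_{ii}=a_{ii}-\tau(A),\qquad\rho(B')-b'_{jj}=b_{jj}-\tau(B),\qquad\rho(C)=\gamma-\tau(A\star B).$$

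Insert these and $c_i=\gamma-a_{ii}b_{ii}$ into (2.3), and cancel $\gamma$. $\square$

## 4. The Hadamard product of an $M$-matrix and an inverse $M$-matrix

Let $A,B\in\mathcal M_n$ and $B^{-1}=(\beta_{ij})$. Lower bounds for $\tau(A\circ B^{-1})$ appear in [9], in Huang [10], and in Chen, Li and Wang [4]. Theorem 4.1 of [8], with $s_i=\max_{j\ne i}|a_{ij}|$ as in its statement, asserts that $\tau(A\circ B^{-1})$ is at least

$$\min_{i\ne j}\frac12\Big\{a_{ii}\beta_{ii}+a_{jj}\beta_{jj}-\big[(a_{ii}\beta_{ii}-a_{jj}\beta_{jj})^2+4s_is_j\beta_{ii}\beta_{jj}(a_{ii}-\tau(A))(b_{jj}-\tau(B))\big]^{1/2}\Big\}.\tag{4.1}$$

This is false, as Example 4.1 shows. The computation in [8] in fact uses $s_i$ as a bound for the ratios $\beta_{ki}/\beta_{ii}$, and it ends with $a_{jj}-\tau(A)$ in place of $b_{jj}-\tau(B)$. The following form is valid.

**Theorem 4.1.** *Let $A,B\in\mathcal M_n$, and let $h_i\ge\max_{k\ne i}\beta_{ki}$ for each $i$. Then*

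$$\tau(A\circ B^{-1})\ge\min_{i\ne j}\frac12\Big\{a_{ii}\beta_{ii}+a_{jj}\beta_{jj}-\big[(a_{ii}\beta_{ii}-a_{jj}\beta_{jj})^2+4h_ih_j(a_{ii}-\tau(A))(a_{jj}-\tau(A))\big]^{1/2}\Big\}.\tag{4.2}$$

**Proof.** For large $\gamma$, the matrices $A'=(\gamma I-A)^T$, $B'=(B^{-1})^T$ and $C=(\gamma I-A\circ B^{-1})^T$ satisfy the hypotheses of Theorem 2.1. The off-diagonal entries in row $i$ of $B'$ are at most $h_i$. Moreover,

$$\rho(A')-a'_{ii}=a_{ii}-\tau(A),\qquad c_i=\gamma-a_{ii}\beta_{ii},\qquad\rho(C)=\gamma-\tau(A\circ B^{-1}).$$

Now (4.2) follows from the inequality $\rho(C)\le\Phi_{A'}$ of Corollary 2.1. $\square$

**Example 4.1.** Take

$$A=B=\frac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B^{-1}=\frac43\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A\circ B^{-1}=\frac13\begin{pmatrix}4&-1\\-1&4\end{pmatrix}.$$

Here $\tau(A)=\tau(B)=s_1=s_2=\frac14$ and $\tau(A\circ B^{-1})=1$. The value of (4.1) is $\frac43-\frac16=\frac76>1$. With $h_1=h_2=\frac43$, the bound (4.2) equals $1$.

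## 5. The Fan product of several $M$-matrices

Lemma 2.1 also removes the irreducible and reducible cases from the proof of Theorem 5.1 of [8]. Otherwise we follow the Hölder argument given there. Write $A_k(i,j)$ for the entries of $A_k$, and $A_k^{(P)}$ for the Fan product of $P$ copies of $A_k$.

**Theorem 5.1.** *Let $A_1,\dots,A_m\in\mathcal M_n$, and let $P_1,\dots,P_m$ be positive integers with $\theta=\sum_k1/P_k\ge1$. Then*

$$\tau(A_1\star\cdots\star A_m)\ge\min_i\Big\{\prod_{k=1}^mA_k(i,i)-\prod_{k=1}^m\big[A_k(i,i)^{P_k}-\tau(A_k^{(P_k)})\big]^{1/P_k}\Big\}.\tag{5.1}$$

**Proof.** Fix $\varepsilon>0$ and put $R_k(i)=A_k(i,i)^{P_k}-\tau(A_k^{(P_k)})+\varepsilon$. Apply Lemma 2.1(b) to $\gamma I-A_k^{(P_k)}$ with $\gamma$ large. It shows that $R_k(i)>0$, and it gives vectors $u_k>0$ such that, for each fixed $i$, the numbers

$$z_{kj}=\frac{|A_k(i,j)|^{P_k}u_k(j)}{R_k(i)\,u_k(i)}\qquad(j\ne i)$$

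satisfy $\sum_{j\ne i}z_{kj}\le1$. Since $0\le z_{kj}\le1$ and $\theta\ge1$, the weighted arithmetic–geometric mean inequality gives

$$\sum_{j\ne i}\prod_kz_{kj}^{1/P_k}\le\sum_{j\ne i}\prod_kz_{kj}^{1/(\theta P_k)}\le\sum_{j\ne i}\sum_k\frac{z_{kj}}{\theta P_k}\le1.$$

With $F=A_1\star\cdots\star A_m$ and $w_i=\prod_ku_k(i)^{1/P_k}$, this reads

$$(Fw)_i\ge\Big\{\prod_kA_k(i,i)-\prod_kR_k(i)^{1/P_k}\Big\}w_i.$$

Apply Lemma 2.1(a) to $\gamma I-F$ with $\gamma$ large, and let $\varepsilon\to0$. $\square$

For further background on nonnegative matrices and $M$-matrices, see [1].
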